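\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B_1}
\newcommand{\fd}{f^\dagger}
\newcommand{\tx}{\tilde x}
\newcommand{\tp}{\tilde p}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[ReLU conductivities from one boundary measurement]{Shallow neural network regularization recovers generic shallow ReLU conductivities from one boundary measurement}
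\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study regularization by two-layer ReLU networks when the exact solution is a finite two-layer network of unknown width. For electrical impedance tomography on a bounded convex domain, we give two cases in which the current produced by a single voltage determines such a conductivity, with Lipschitz stability in $L^1$, among all conductivities with fixed ellipticity bounds and no larger Barron seminorm. On a smooth strictly convex domain in dimension $d\ge3$, any smooth voltage satisfying two nondegeneracy conditions suffices; on the ball, the voltage $x_1$ works for almost every network with at least two creases. In dimension $d\ge2$, one explicit H\"older continuous voltage works for all networks in general position, and for all networks if $d\ge3$ and the domain is strictly convex and $C^1$. In both cases neural network-based Tikhonov regularization converges in $L^p$ at the rate $\delta^{1/2+1/(2p)}$, uniformly over all widths not below the exact one. The same rate holds for injective operators, however ill-posed, whose linearization has a quadratic remainder and an adjoint with uniformly dense range. The constants depend on the exact solution.
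\end{abstract}

\maketitle

\section{Introduction}
We consider ill-posed operator equations
\begin{equation}\label{eq:op}
A(f)=g
\end{equation}
whose right-hand side, an element of a Banach space $\cY$, is known only through data $g^\delta$ with $\|g^\delta-g\|_\cY\le\delta$. Wang, Zhu and Zhang \cite{WZZ} showed that two-layer ReLU networks yield regularized solutions of \eqref{eq:op}; see \cite{ZWZ} for deep networks. Their Tikhonov-NN scheme penalizes the $\ell^1$ norm of the outer weights. It converges along subsequences to a solution of least Barron norm. A rate follows if a variational source condition is assumed and the width grows like a negative power of $\delta$.

The source condition is not verified there for any operator. Moreover, the experiment on electrical impedance tomography (EIT) in \cite[Example 3]{WZZ} applies only one boundary voltage. The uniqueness theorems for Calder\'on's problem then do not apply, and the theory does not say whether a solution of least norm is the true conductivity.

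Even with all boundary measurements, EIT has only logarithmic stability on smoothness classes \cite{Al,Ma}. Lipschitz stability is known when both conductivities lie in a prescribed finite-dimensional family \cite{AV,AHGS}. Finitely many measurements then suffice, their number depending on the family \cite{AS,Ha,AAS}. Results for a single measurement mostly concern an inclusion of special shape in a known background. For convex polygons, see \cite{FI} for uniqueness and \cite{LT} for stability of logarithmic type. Power rates for Tikhonov regularization of EIT have been derived from assumed source conditions \cite{JM}.

Our approach is closer to sparse regularization. There, rates follow from source elements \cite{BO,GHS}, and for measures from dual certificates with quadratic growth \cite{CF,DP}. For linear problems in $\ell^1$, injectivity and weak$^*$-to-weak continuity suffice \cite{FG}. Certificates for ReLU regression on finite samples appear in \cite{AkS,DBC}. These works do not provide a certificate for a nonlinear, underdetermined boundary measurement. We therefore ask:
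\begin{itemize}
\item[(\textbf{Q1}):] Does network regularization select the true conductivity from one measurement?
\item[(\textbf{Q2}):] Can the source condition be verified, and how does the rate depend on the degree of ill-posedness?
\item[(\textbf{Q3}):] Must the width be coupled with the noise level?
\end{itemize}

We answer these questions when the exact solution $\fd$ is a finite two-layer network. Neither its width nor its creases, the hyperplanes along which it bends, need be known. Let $[f]$ denote the Barron norm modulo affine functions. Our main result, Theorem \ref{thm:eit}, is the estimate
\begin{equation}\label{eq:intro}
c\,\|f-\fd\|_{L^1(\Omega)}\le [f]-[\fd]+C\,\|\Lambda_fh-\Lambda_{\fd}h\|_{H^{-1/2}(\partial\Omega)} .
\end{equation}
Here $\Lambda_f$ is the Dirichlet-to-Neumann map, $h$ is one voltage, and $f$ is any Barron function with $M^{-1}\le f\le M$, so the competitors form an infinite-dimensional class. We prove \eqref{eq:intro} in two cases. In the first, $\Omega$ is smooth and strictly convex, $d\ge3$, and $h$ is smooth and satisfies two generic conditions. In the second, $\Omega$ is any bounded convex domain with $d\ge2$, $h$ is an explicit lacunary series, and the creases are in general position. The second case includes the unit square of \cite{WZZ}, but not the particular voltage used there. Theorem \ref{thm:inj} gives the same estimate for a large class of injective operators. The constants depend on $\fd$ and are not explicit.

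The proof uses the fact that each crease of a shallow network reaches the boundary. We detect it there by concentrating harmonic functions, as in boundary determination \cite{KV,Br} and corner scattering \cite{BPS}. Bishop's peak point argument \cite{Bi} turns this qualitative information into an approximate certificate. Adding small peaks at $d$ points of each crease then makes the certificate exact. The idea of placing many scales in one rough source, used in our second case, appears for the wave equation in \cite{HLO}.

Section \ref{sec:pre} collects facts on Barron spaces. Section \ref{sec:stab} proves a stability theorem for general operators, and Section \ref{sec:eit} verifies its hypotheses for EIT. Section \ref{sec:tik} derives convergence rates and gives examples, and Section \ref{sec:con} concludes. The elliptic estimates are proved in the appendix.

\section{Preliminaries of Barron spaces}\label{sec:pre}
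Throughout, $\Omega\subset\R^d$ is bounded, open and convex. For $x\in\R^d$ and $\theta=(b,c)\in\R^d\times\R$ put
\[
\tx=(x,1),\qquad H_\theta=\{x:\theta\cdot\tx=0\},\qquad \phi_\theta(x)=\tfrac12|\theta\cdot\tx| .
\]
Let $\Theta$ be the sphere $\{\|\theta\|_1=1\}$ with $\theta$ and $-\theta$ identified. The neuron $(\theta\cdot\tx)_+$ differs from $\phi_\theta$ by an affine function. Hence the Barron space $\cB$ of \cite{WZZ} consists of the functions
\begin{equation}\label{eq:rep}
f=\ell+\int_\Theta\phi_\theta\,d\mu(\theta),
\end{equation}
with $\ell$ affine and $\mu$ a finite signed measure. As in \cite{OWSS}, we leave the affine part free and set
\[
[f]:=\inf\{\|\mu\|:\ \eqref{eq:rep}\text{ holds on }\Omega\}\le\|f\|_{\cB}.
\]
By weak$^*$ compactness and the Arzel\`a--Ascoli theorem, the infimum is attained and the sets $\{[f]\le R,\ \|f\|_\infty\le R'\}$ are compact in $C(\overline\Omega)$. In particular, $[\,\cdot\,]$ is lower semicontinuous under uniform convergence.

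Every finite two-layer ReLU network can be written on $\Omega$ as
\begin{equation}\label{eq:net}
\fd=\ell^\dagger+\sum_{j=1}^m a_j\phi_{\theta_j},\qquad a_j\ne0,\quad \theta_j=(b_j,c_j),\quad\|\theta_j\|_1=1,
\end{equation}
where the hyperplanes $H_j:=H_{\theta_j}$ are distinct and meet $\Omega$. We call them the \emph{creases} of $\fd$. We fix such a network and put
\[
S:=\sum_{j=1}^m|a_j|,\qquad \cE(f):=\|f-\fd\|_{L^1(\Omega)}+\|f-\fd\|_{L^\infty(\Omega)}^2 .
\]
H\"older's inequality gives
\begin{equation}\label{eq:interp}
\|f-\fd\|_{L^q(\Omega)}\le\cE(f)^{\frac12+\frac1{2q}},\qquad 1\le q\le\infty .
\end{equation}
We also need the local structure of Barron functions; compare \cite{EW}.

\begin{lemma}\label{lem:tan}
Let $f$ be given on $\R^d$ by \eqref{eq:rep}. For every $p\in\R^d$, the quotients $\lambda(f(p+y/\lambda)-f(p))$ are bounded by $C|y|$ and converge, as $\lambda\to\infty$, to
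\[
f_p(y)=L_p\cdot y+\frac12\int_{\{\theta:\,p\in H_\theta\}}|b\cdot y|\,d\mu(\theta)
\]
for some $L_p\in\R^d$. If $\varpi$ is a finite positive Borel measure on $\R^d$, then for $\varpi$-almost every $p$ the integral may be restricted to those $\theta$ with $\varpi(H_\theta)>0$.
\end{lemma}

\begin{proof}
The first claim follows by dominated convergence. By Fubini's theorem the set $\{(p,\theta):p\in H_\theta,\ \varpi(H_\theta)=0\}$ is null for $\varpi\otimes|\mu|$, which gives the second.
\end{proof}

Fix a bounded open neighborhood $\cN\subset\R^{d+1}$ of $\{\theta_1,\dots,\theta_m\}$ on which $|b|$ is bounded below and all $H_\theta$ meet one compact subset of $\Omega$. For $w\in C(\Omega)\cap L^1(\Omega)$ define
\[
\eta_w(\theta):=\int_\Omega w\,\phi_\theta\,dx,\qquad \|w\|_*:=\sup_{\theta\in\cN}\int_{H_\theta\cap\Omega}|w|\,dS .
\]
The function $\eta_w$ is even and positively homogeneous. On $\cN$ we have
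\begin{equation}\label{eq:hess}
\nabla\eta_w(\theta)=\frac12\int_\Omega w\,\tx\,\sgn(\theta\cdot\tx)\,dx,\qquad
\nabla^2\eta_w(\theta)=\frac1{|b|}\int_{H_\theta\cap\Omega}w\,\tx\tx^T\,dS .
\end{equation}
The second formula holds classically for $w\in C_c(\Omega)$, and in the sense of distributions in general. Thus $\eta_w\in W^{2,\infty}(\cN)$ if $\|w\|_*<\infty$.

\section{Stability at finite networks}\label{sec:stab}
Let the admissible set $D$ consist of the Barron functions in a closed bounded subset of $C(\overline\Omega)$, and let $\fd\in D$. Let $A:D\to\cY$ be continuous with respect to uniform convergence.

\begin{assumption}\label{ass:lin}
There are $q\in[1,\infty)$ and a linear space $\cW\subset C(\Omega)\cap L^1(\Omega)$ with the following property. For every $w\in\cW$ we have $\|w\|_*<\infty$, and there is $\omega\in\cY^*$ such that
\[
\Big|\langle\omega,A(f)-A(\fd)\rangle-\int_\Omega w\,(f-\fd)\,dx\Big|\le C_w\|f-\fd\|_{L^q(\Omega)}^2,\qquad f\in D .
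\]
\end{assumption}

In applications $\cW$ lies in the range of $A'(\fd)^*$. We call its elements \emph{kernels}. The next definition describes kernels that concentrate at a point of a crease.

\begin{definition}\label{def:probe}
Fix a sequence $\lambda_k\to\infty$ and a point $p\in H_j\cap\overline\Omega$. Let $K$ be either $\R^d$ or an open half-space whose boundary contains $0$ and is not parallel to $H_j$. Put
\[
\tn{G}_\lambda:=\int_{\R^d}|G|\,(1+|y|)\,dy+\sup_{\theta\in\cN}\int_{\lambda(H_\theta-p)}|G|\,dS .
\]
Let $W$ be a Schwartz function multiplied by $1_K$, with $\int W=0$ and $\int yW=0$. We call $W$ a \emph{probe} at $p$ if there are $w_k\in\cW$, extended by zero, such that
\[
\int_\Omega w_k\,dx\to0,\qquad \tn{W_k-W}_{\lambda_k}\to0,\qquad\text{where } W_k(y):=\lambda_k^{-d-1}w_k(p+y/\lambda_k).
\]
Put $N_W(b,\sigma):=\frac12\int W(y)|b\cdot y+\sigma|\,dy$. The \emph{profile} of $W$ is $P_W:=N_W(b_j,\cdot)$. The point $p$ is \emph{visible} if, for some choice of $K$, the profiles of the probes at $p$ are dense in $C_0^2(\R)$.
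\end{definition}

Here $C^2_0(\R)$ is the Banach space of $C^2$ functions that vanish at infinity together with two derivatives. The probes at $p$ form a linear space. The moment conditions imply that $|N_W(b,\sigma)|\le C|b|$, and that $N_W(b,\sigma)\to0$ as $|\sigma|\to\infty$, uniformly for bounded $b$. Also, $N_W$ is Lipschitz in $b$ uniformly in $\sigma$, and
\begin{equation}\label{eq:prof}
P_W''(\sigma)=\frac1{|b_j|}\int_{\{b_j\cdot y=-\sigma\}}W\,dS .
\end{equation}

\begin{theorem}\label{thm:abs}
Suppose that Assumption \ref{ass:lin} and the following conditions hold.
\begin{itemize}
\item[(C1)] For one sequence $(\lambda_k)$, each $H_j$ contains $d$ affinely independent visible points that lie on no other crease.
\item[(C2)] If $\psi=\ell+\int\phi_\theta\,d\mu$ satisfies $\int_\Omega w\psi=0$ for all $w\in\cW$, then $\mu(\{\theta_j\})=0$ for all $j$. If such a $\psi$ is affine, then $\psi=0$.
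\item[(C3)] If $f\in D$, $A(f)=A(\fd)$ and $[f]\le S$, then $f=\fd$.
\end{itemize}
Then $[\fd]=S$, and there are $c>0$ and $\omega_0,\dots,\omega_N\in\cY^*$ such that
\begin{equation}\label{eq:stab}
c\,\cE(f)\le[f]-[\fd]+\sum_{i=0}^N\big|\langle\omega_i,A(f)-A(\fd)\rangle\big|\qquad\text{for all }f\in D .
\end{equation}
\end{theorem}

The main step is the construction of a certificate. Let $\varrho(\theta)$ be the distance in $\Theta$ from $\theta$ to $\{\theta_1,\dots,\theta_m\}$, with $\varrho\equiv1$ if $m=0$. Let $\mathcal T$ be the finite-dimensional space of the functions
\begin{equation}\label{eq:T}
T=\ell+\frac12\sum_{j=1}^m(\vartheta_j\cdot\tx)\sgn(\theta_j\cdot\tx),\qquad \ell\text{ affine},\quad\vartheta_j\in\R^{d+1}.
\end{equation}
Let $\cW_0$ be the space of kernels that are orthogonal to all affine functions.

\begin{lemma}\label{lem:cert}
Under Assumption \ref{ass:lin}, \textup{(C1)} and \textup{(C2)}, there are $w\in\cW_0$ and $c>0$ with
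\begin{equation}\label{eq:cert}
\eta_w(\theta_j)=\sgn a_j\quad(1\le j\le m),\qquad |\eta_w|\le1-c\varrho^2\quad\text{on }\Theta .
\end{equation}
Moreover, no nonzero element of $\mathcal T$ is orthogonal to $\cW$.
\end{lemma}

\begin{proof}
For $m=0$ take $w=0$ and use (C2). Let $m\ge1$, and put $X:=\{\eta_w:w\in\cW_0\}$ and $\varsigma_j:=\sgn a_j$.

\emph{Step 1: approximate peaks.} Let $\Delta>0$ be continuous on $\Theta$. We claim that
\begin{equation}\label{eq:bishop}
\text{if $|z_j|<\Delta(\theta_j)$ for all $j$, there is $\eta\in X$ with $|\eta|<\Delta$ and $\eta(\theta_j)=z_j$.}
\end{equation}
Suppose that a measure $\mu$ annihilates $X$. The functional $w\mapsto\int\eta_w\,d\mu$ on $\cW$ vanishes on $\cW_0$, so it equals $w\mapsto\int w\ell$ for some affine $\ell$. By (C2), $\mu$ has no atom at any $\theta_j$.

Give $X$ the norm $\sup|\eta|/\Delta$ and let $\xi\in\R^m$. By the Hahn--Banach theorem, the functional $\eta\mapsto\sum\xi_j\eta(\theta_j)$ on $X$ is represented by a measure $\mu'$ for which $\int\Delta\,d|\mu'|$ equals its norm. By the previous paragraph $\mu'(\{\theta_j\})=\xi_j$, so this norm is $\sum|\xi_j|\Delta(\theta_j)$. Hence the convex set $\{(\eta(\theta_j))_j:\eta\in X,\ |\eta|<\Delta\}$ has the same support function as the open box $\{|z_j|<\Delta(\theta_j)\}$. It therefore contains the box, which proves \eqref{eq:bishop}.

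\emph{Step 2: charts.} Let $p_{j1},\dots,p_{jd}\in H_j$ be the points of (C1). Consider the affine hyperplane $\{\theta:\theta\cdot\sgn\theta_j=1\}$, with the sign taken componentwise. It contains $\theta_j$, and $\|\theta\|_1\ge1$ on it. The numbers $t_l=\theta\cdot\tp_{jl}$ are affine coordinates on it, because the map $\theta\mapsto t$ has kernel $\R\theta_j$. We write $\theta=\theta_j(t)$, so that $\theta_j(0)=\theta_j$, and define
\[
(\mathcal Z_{jk}\eta)(\sigma):=\eta\big(\theta_j(\sigma/\lambda_k)\big),\qquad\sigma\in\R^d .
\]
For fixed $\eta\in X$, the functions $\mathcal Z_{jk}\eta$ converge to the constant $\eta(\theta_j)$ in $W^{2,\infty}_{\rm loc}$.

Let $W$ be a probe at $p=p_{jl}$. We claim that there are $\eta_k\in X$ with
\begin{gather}
\eta_k(\theta)-N_W(b,\lambda_k\theta\cdot\tp)\to0\quad\text{uniformly for bounded }\theta,\label{eq:c0}\\
\mathcal Z_{jk}\eta_k\to P_W(\sigma_l),\qquad \mathcal Z_{ik}\eta_k\to0\quad(i\ne j)\qquad\text{in }W^{2,\infty}_{\rm loc}(\R^d).\label{eq:c2}
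\end{gather}
First take $\eta_k=\eta_{w_k}$. With $\sigma=\lambda_k\theta\cdot\tp$,
\[
\eta_{w_k}(\theta)=\phi_\theta(p)\int_\Omega w_k\,dx+\frac12\int W_k(y)\big(|b\cdot y+\sigma|-|\sigma|\big)\,dy .
\]
This gives \eqref{eq:c0}, and hence locally uniform convergence in \eqref{eq:c2}. The affine functions $\ell_r(x):=\partial_{t_r}\theta_i(t)\cdot\tx$ satisfy $\ell_r(p_{ir'})=\delta_{rr'}$. By \eqref{eq:hess}, with $\theta=\theta_i(\sigma/\lambda_k)$,
\[
\partial_r\partial_{r'}(\mathcal Z_{ik}\eta_{w_k})(\sigma)=\frac1{|b|}\int_{\lambda_k(H_\theta-p)}W_k(y)\,(\ell_r\ell_{r'})(p+y/\lambda_k)\,dS .
\]
We may replace $W_k$ by $W$ at the cost of $o(1)$. If $i\neq j$, the hyperplane recedes to infinity and the limit is $0$. If $i=j$, the hyperplane is $\{b\cdot y=-\sigma_l\}$ with $b\to b_j$, and the limit is $\delta_{rl}\delta_{r'l}P_W''(\sigma_l)$ by \eqref{eq:prof}. Both limits are uniform for bounded $\sigma$, which proves \eqref{eq:c2}.

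For affine $\ell$ we have $\int w_k\ell=\ell(p)\int w_k+\int W_k\nabla\ell\cdot y\to0$. By the second part of (C2), the map $w\mapsto\int w\tx$ takes $\cW$ onto $\R^{d+1}$. Subtracting $o(1)$ multiples of $d+1$ fixed kernels therefore moves $w_k$ into $\cW_0$. This preserves \eqref{eq:c0} and \eqref{eq:c2}, and the claim follows.

\emph{Step 3: sharpening the peaks.} The conditions
\[
P''(0)<0,\qquad |P(\sigma)|<P(0)\quad(\sigma\ne0)
\]
define a nonempty relatively open subset of the hyperplane $\{P'(0)=0\}$ of $C^2_0(\R)$. A dense subspace meets a closed hyperplane in a dense subset of it. So at each $p_{jl}$ there is a probe $W_{jl}$ whose profile $P_{jl}$ satisfies these conditions, with $P_{jl}(0)=1/d$. Put $Q_j(\sigma):=\sum_lP_{jl}(\sigma_l)$. Then $Q_j(0)=1$, $\nabla Q_j(0)=0$ and $|Q_j|\le1$. Moreover, there are $r_0>0$ and $\kappa\in(0,\frac14)$ such that
\[
\nabla^2Q_j\le-2\kappa I\quad\text{for }|\sigma|\le r_0,\qquad |Q_j|\le1-4\kappa\quad\text{for }|\sigma|\ge r_0 .
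\]
Let $\eta_k^{jl}$ be the functions of Step 2 for $W_{jl}$, and put $B_k:=\sum_{j,l}\varsigma_j\eta_k^{jl}$. By \eqref{eq:c0}, $|B_k|\le C_0$ on $\Theta$ for some $C_0\ge1$.

Choose sets $U_j=\{\theta_j(t):|t|\le t_0\}$ with disjoint radial projections to $\Theta$. Take $t_0$ so small that for $\theta\in U_j$ the hyperplane $H_\theta$ misses all $p_{il}$ with $i\ne j$, and $\sum_l\|N_{W_{jl}}(b,\cdot)-P_{jl}\|_\infty\le\kappa$. Then \eqref{eq:c0} gives, for large $k$,
\[
\big|\varsigma_jB_k(\theta_j(t))-Q_j(\lambda_kt)\big|\le2\kappa,\qquad|t|\le t_0 .
\]
Put $\varepsilon:=1/(4C_0)$. Choose $\Delta$, extended homogeneously, such that $\Delta\le\Delta(\theta_j)=1-\varepsilon+\kappa\varepsilon$ on $U_j$ and $\Delta\le\frac12$ on $\Theta$ outside the projections of the $U_j$. By \eqref{eq:bishop} there is $\eta^0\in X$ with $|\eta^0|<\Delta$ and $\eta^0(\theta_j)=\varsigma_j(1-\varepsilon)$. For large $k$, the function $\eta=\eta^0+\varepsilon B_k$ satisfies
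\begin{equation}\label{eq:far}
|\eta|\le\tfrac34\ \text{ outside these projections},\qquad
|\eta(\theta_j(t))|\le1-\kappa\varepsilon\ \text{ for }\frac{r_0}{\lambda_k}\le|t|\le t_0 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:near}
\varsigma_j\mathcal Z_{jk}\eta\to1-\varepsilon+\varepsilon Q_j\qquad\text{in }W^{2,\infty}(\{|\sigma|<r_0\}).
\end{equation}

\emph{Step 4: exact interpolation.} Let $J_k\eta\in\R^{m(d+1)}$ list the values and gradients of the $\mathcal Z_{jk}\eta$ at $0$. By \eqref{eq:bishop} there are fixed $\eta^{(1)},\dots,\eta^{(m)}\in X$ with $\eta^{(i)}(\theta_j)=\delta_{ij}$. At each $p_{jl}$ take also the sequence of Step 2 for a probe with $P_W'(0)\ne0$. The matrix of $J_k$ on these $m(d+1)$ functions converges to an invertible triangular matrix.

By \eqref{eq:near}, adding a combination of them with $o(1)$ coefficients gives $\eta(\theta_j)=\varsigma_j$ and $\nabla\mathcal Z_{jk}\eta(0)=0$ exactly. This preserves \eqref{eq:near}, and it preserves \eqref{eq:far} up to $o(1)$. For large $k$ we obtain
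\[
0\le\varsigma_j\mathcal Z_{jk}\eta(\sigma)\le1-\tfrac12\kappa\varepsilon|\sigma|^2,\qquad|\sigma|\le r_0 .
\]
Fix such a $k$. Since $\|\theta\|_1\ge1$ on $U_j$, radial projection to $\Theta$ does not increase $|\eta|$. This proves \eqref{eq:cert}.

Finally, let $T$ as in \eqref{eq:T} be orthogonal to $\cW$. By \eqref{eq:hess}, $\sum_j\vartheta_j\cdot\nabla\eta(\theta_j)=0$ for all $\eta\in X$. The map $J_k$ is onto and $\theta_j\cdot\nabla\eta(\theta_j)=\eta(\theta_j)$, so the gradients $\nabla\eta(\theta_j)$ can be prescribed freely. Hence all $\vartheta_j$ vanish, and then $\ell=0$ by (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
Let $w_0$ be the certificate of Lemma \ref{lem:cert}. Choose kernels $w_1,\dots,w_{N_1}$ such that $T\mapsto(\int w_iT)_i$ is injective on $\mathcal T$. Let $\omega_0,\dots,\omega_{N_1}$ be the corresponding functionals, and put $\epsilon(f):=\sum_{i\le N_1}|\langle\omega_i,A(f)-A(\fd)\rangle|$.

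Represent $f\in D$ by \eqref{eq:rep} with $\|\mu\|=[f]$. By \eqref{eq:cert},
\begin{equation}\label{eq:breg}
\mathcal D:=[f]-S-\int_\Omega w_0(f-\fd)\,dx=\|\mu\|-\int\eta_{w_0}\,d\mu\ge c\int\varrho^2\,d|\mu| .
\end{equation}
Taking $f=\fd$ gives $[\fd]\ge S$, so $[\fd]=S$. Since $\cE$ is bounded on $D$, it suffices to treat $[f]\le S+1$.

For $\theta\in\Theta$ choose $j$ and the sign of $\theta$, measurably, so that $|\theta-\theta_j|=\varrho(\theta)$. Put $\chi_\theta:=\phi_\theta-\frac12(\theta\cdot\tx)\sgn(\theta_j\cdot\tx)$, or $\chi_\theta:=\phi_\theta$ if $m=0$. For $m\geq1$ this function vanishes where $\theta\cdot\tx$ and $\theta_j\cdot\tx$ have the same sign. So it is bounded by $C\varrho(\theta)$ and supported in the slab $|\theta_j\cdot\tx|\le C\varrho(\theta)$. We have $f-\fd=T+\chi$ with $T\in\mathcal T$ and $\chi=\int\chi_\theta\,d\mu$. By \eqref{eq:breg}, the Cauchy--Schwarz inequality and $\|w_i\|_*+\|w_i\|_{L^1}<\infty$,
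\[
\|\chi\|_{L^1}+\|\chi\|_{L^\infty}^2+\sum_i\Big|\int w_i\chi\Big|\le C\mathcal D .
\]
Assumption \ref{ass:lin} and \eqref{eq:interp} now give
\[
\|T\|_{L^\infty}\le C\big(\epsilon(f)+\cE(f)^{1+1/q}+\mathcal D\big),\qquad
\mathcal D\le[f]-S+\epsilon(f)+C\cE(f)^{1+1/q}.
\]
As $f$ and $\chi$ are uniformly bounded, so is $T$. Hence $\cE(f)\le C(\|T\|_{L^\infty}+\mathcal D)$, and
\[
\cE(f)\le C\big([f]-S+2\epsilon(f)\big)+C'\cE(f)^{1+1/q}.
\]
After doubling the $\omega_i$, this proves \eqref{eq:stab} whenever $\cE(f)\le\varepsilon_0$, for some $\varepsilon_0>0$.

The set $\{f\in D:[f]\le S+1,\ \cE(f)\ge\varepsilon_0\}$ is compact. By (C3), for each $f$ in it there is $\omega\in\cY^*$ with $[f]-S+|\langle\omega,A(f)-A(\fd)\rangle|>0$. By lower semicontinuity this inequality persists near $f$. Add finitely many such $\omega$ to the list. The right-hand side of \eqref{eq:stab} is then positive and lower semicontinuous on this compact set, so it has a positive minimum there. Decreasing $c$ completes the proof.
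\end{proof}

For injective operators the probes can be placed in the interior.

\begin{theorem}\label{thm:inj}
Let $\fd\in D$ be any finite network, and let $A$ be injective on $D$. Suppose that Assumption \ref{ass:lin} holds and that every function in $C_c(\Omega)$ is a uniform limit of kernels. Then \eqref{eq:stab} holds.
\end{theorem}

\begin{proof}
Condition (C3) is clear. In (C2) we have $\psi=0$ on $\Omega$. Lemma \ref{lem:tan}, with surface measure on $H_j\cap\Omega$, shows that $\mu(\{\theta_j\})|b_j\cdot y|$ is linear in $y$. So $\mu(\{\theta_j\})=0$.

For (C1), let $p\in H_j\cap\Omega$ and $P\in C_c^\infty(\R)$. Put $W(y)=P''(-b_j\cdot y)\chi(y^\perp)$, where $y^\perp$ is the projection onto $b_j^\perp$ and $\chi\in C_c^\infty(b_j^\perp)$ has integral $|b_j|$. Choose kernels $w_k$ within uniform distance $1/k$ of $k^{d+1}W(k(\cdot-p))$, for large $k$. Then $W$ is a probe with $K=\R^d$, $\lambda_k=k$ and profile $P$. Thus every such $p$ is visible.
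\end{proof}

\section{Electrical impedance tomography with one measurement}\label{sec:eit}
Let $d\ge2$, $M>1$ and $D=\{f\in\cB:M^{-1}\le f\le M\}$. Fix $h\in H^{1/2}(\partial\Omega)$, and let $u_f\in H^1(\Omega)$ solve
\[
\nabla\cdot(f\nabla u_f)=0\ \text{ in }\Omega,\qquad u_f=h\ \text{ on }\partial\Omega .
\]
The data are the boundary current $A(f)=\Lambda_fh\in\cY=H^{-1/2}(\partial\Omega)$, defined by $\langle\Lambda_fh,V\rangle=\int_\Omega f\nabla u_f\cdot\nabla V$. This map is continuous with respect to uniform convergence. Let $\Gamma_j:=H_j\cap\partial\Omega$, and let $\varpi_j$ be $(d-2)$-dimensional Hausdorff measure on $\Gamma_j$. For $d=2$ this is counting measure on two points.

\begin{theorem}\label{thm:eit}
Let $\fd\in D$ be a finite network, and suppose that one of the following holds.

\smallskip\noindent\textup{\textbf{Case 1.}} We have $d\ge3$, the domain $\Omega$ is strictly convex with $C^\infty$ boundary, $h\in C^\infty(\partial\Omega)$, and
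\begin{itemize}
\item[(a)] for each $j$, the function $b_j\cdot\nabla_{\partial\Omega}h$ is not identically zero on $\Gamma_j$;
\item[(b)] the points of $\bigcup_j\Gamma_j$ at which $\Lambda_{\fd}h\ne0$ do not lie in one hyperplane.
\end{itemize}

\noindent\textup{\textbf{Case 2.}} For a unit vector $e$ and some $s\in(\frac12,1)$,
\begin{equation}\label{eq:h}
h(x)=\sum_{k=1}^\infty(k!)^{-s}\cos(k!\,e\cdot x),
\end{equation}
and $\fd$ is in general position: for each $j$, $\varpi_j$-almost every point of $\Gamma_j$ is regular and lies on no other crease. Here a boundary point is called regular if $\Omega$ has only one supporting hyperplane there and its normal is not parallel to $e$.

\smallskip\noindent Then \eqref{eq:stab} holds. In particular, there are $c,C>0$ such that for all $f\in D$,
\[
c\Big(\|f-\fd\|_{L^1(\Omega)}+\|f-\fd\|^2_{L^\infty(\Omega)}\Big)\le[f]-[\fd]+C\,\|\Lambda_fh-\Lambda_{\fd}h\|_{H^{-1/2}(\partial\Omega)} .
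\]
\end{theorem}

\begin{remark}\label{rem:gen}
The hypotheses are generic in the following senses.

(i) If $\Omega$ is strictly convex and $d\ge3$, every hyperplane other than $H_j$ is $\varpi_j$-null. If also $\partial\Omega$ is $C^1$, only two boundary points fail to be regular. Then \emph{every} network is in general position. On a cube in dimension $d\ge2$, with $e$ not parallel to an axis, almost every choice of creases is in general position. On the square this means that no crease passes through a corner and no two creases meet on the boundary.

(ii) In Case 1, fix $\fd$ with $m\ge2$. Then (a) and (b) hold for all $h$ outside finitely many proper closed subspaces of $C^\infty(\partial\Omega)$. Indeed, $\Gamma_1\cup\Gamma_2$ contains $d+1$ affinely independent points, and at each of them $h\mapsto\Lambda_{\fd}h(p)$ is a nonzero functional by Hopf's lemma.

(iii) On the unit ball with $d\geq3$, the voltage $h=x_1$ satisfies (a) and (b) for almost every positive network with $m\ge2$. Here $b_j\cdot\nabla_{\partial\Omega}h=(b_j)_1+c_jx_1$ on $\Gamma_j$, so (a) says that no crease contains the $x_1$-axis. For (b), fix creases different from $\{x_1=0\}$ and choose the $d+1$ points above with $x_1\ne0$. The product of the currents at these points is real analytic in $(\ell^\dagger,a_1,\dots,a_m)$ on the convex open set where $\fd>0$ on $\overline\Omega$. It is nonzero for $\fd\equiv1$, hence almost everywhere.
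\end{remark}

We begin the proof with the part common to both cases. In Case 1 put $s=1$. Let $p\in\partial\Omega$ have only one supporting hyperplane, with inner unit normal $\nu$. We write vectors as $y=y'+y_d\nu$ with $y'\perp\nu$. The sets $\Omega_\lambda:=\lambda(\Omega-p)$ increase to the half-space $K=\{y_d>0\}$. Let $\cV$ be the space of real harmonic functions
\[
V(y)=\int_{\nu^\perp}e^{i\xi\cdot y'-|\xi|y_d}\,\widehat V(\xi)\,d\xi,\qquad\widehat V\in C_c^\infty(\nu^\perp\setminus\{0\}).
\]
These functions and their derivatives decay rapidly in $\overline K$, and for each $y_d$ all their moments in $y'$ vanish. Put $V_\lambda(x):=V(\lambda(x-p))$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:ell}
Let $f\in D$ and $\lambda\ge1$.
\begin{itemize}
\item[(a)] We have $u_f\in C^{0,s}(\overline\Omega)$ and $|\nabla u_f|\le C\dist(\cdot,\partial\Omega)^{s-1}$. In Case 1, $\nabla u_f$ is H\"older continuous on $\overline\Omega$. A solution whose boundary values are those of a function in $C^\infty(\R^d)$ is Lipschitz.
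\item[(b)] Let $V\in\cV$, and let $v_\lambda$ be the solution for the conductivity $\fd$ with boundary values $V_\lambda$. Then $v_\lambda(p+y/\lambda)=V(y)+Z_\lambda(y)$, where
\[
|Z_\lambda(y)|\le C\lambda^{-1}(1+|y|)^{1-d},\qquad|\nabla Z_\lambda(y)|\le C\lambda^{-1}(1+|y|)^{-d}.
\]
\item[(c)] Let $\rho_\lambda=\dist(\cdot,\partial\Omega_\lambda)$ and $0\le t<1$. For $R>0$ and $\theta\in\cN$,
\[
\int_{\Omega_\lambda\cap B_R}\rho_\lambda^{-t}\,dy\le CR^{d-t},\qquad\int_{\Omega_\lambda\cap B_R\cap\lambda(H_\theta-p)}\rho_\lambda^{-t}\,dS\le CR^{d-1-t}.
\]
\end{itemize}
The constants do not depend on $\lambda$, $R$ or $\theta$.
\end{lemma}

Write $u=u_{\fd}$. Let $\cW$ consist of the products $\nabla u\cdot\nabla v$, where $v$ is the solution for $\fd$ with boundary values $V\in C^\infty(\R^d)$. Alessandrini's identity and the energy estimate read
\begin{equation}\label{eq:ales}
\langle\Lambda_fh-\Lambda_{\fd}h,V\rangle=\int_\Omega(f-\fd)\nabla u_f\cdot\nabla v,\qquad
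\|\nabla(u_f-u)\|_{L^2}\le M\|(f-\fd)\nabla u\|_{L^2}.
\end{equation}
By Lemma \ref{lem:ell}, $\nabla v$ is bounded and $\|\nabla u\cdot\nabla v\|_*<\infty$. Since $s>\frac12$, also $\nabla u\in L^r$ for some $r>2$. So H\"older's inequality gives Assumption \ref{ass:lin}. It remains to verify (C1)--(C3).

For $f\in D$ and $V\in\cV$ put
\[
U_\lambda(y):=\lambda^s\big(u_f(p+y/\lambda)-u_f(p)\big),\qquad w_\lambda:=\lambda^{d-1+s}\nabla u_f\cdot\nabla v_\lambda .
\]
If $f=\fd$, then $w_\lambda$ is a kernel. The rescaling of Definition \ref{def:probe} is
\[
W_\lambda=1_{\Omega_\lambda}\nabla U_\lambda\cdot\nabla V+E_\lambda,\qquad E_\lambda:=1_{\Omega_\lambda}\nabla U_\lambda\cdot\nabla Z_\lambda .
\]

\begin{lemma}\label{lem:blow}
Suppose that $\nabla U_\lambda\to\nabla U$ locally uniformly in $K$ along a sequence $\lambda\to\infty$, with $\nabla U$ bounded. Put $W:=1_K\nabla U\cdot\nabla V$. Then, along this sequence,
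\[
\tn{W_\lambda-W}_\lambda\le o(1)+\int|y|\,|E_\lambda|\,dy,\qquad\int|y|\,|E_\lambda|\,dy\le C\lambda^{s-1}.
\]
\end{lemma}

\begin{proof}
We have $|\nabla U_\lambda|\le C\rho_\lambda^{s-1}$, and $\Omega_\lambda\subset B_{C\lambda}$. Apply Lemma \ref{lem:ell}(b),(c) on dyadic annuli. This bounds $\int|y||E_\lambda|$ by $C\lambda^{s-1}$. It bounds $\int|E_\lambda|$ and the hyperplane integrals of $|E_\lambda|$ by $C\lambda^{-1}\log(2\lambda)$.

Consider now $W_\lambda-E_\lambda-W$. By (c) and the decay of $\nabla V$, the region $|y|>R$ contributes uniformly little when $R$ is large. In $B_R$, part (c) with $t$ slightly larger than $1-s$ gives uniform integrability, both in volume and on the hyperplanes. A hyperplane $\lambda(H_\theta-p)$ that meets $B_R$ is uniformly transversal to $\partial K$ for large $\lambda$, because $H_\theta$ meets a fixed compact subset of $\Omega$. So the strip $B_R\cap\{0<y_d<\varepsilon\}$ contributes uniformly little when $\varepsilon$ is small. On the rest of $B_R\cap K$ the convergence is uniform.
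\end{proof}

\subsection{Case 1: a smooth voltage}
Let $p\in\Gamma_j$. Since $H_j$ meets $\Omega$, the tangential part $b_j'$ is nonzero. Put $\tau:=b_j'/|b_j'|$. Condition (a) of the theorem says that $\partial_\tau h(p)\ne0$ for some $p\in\Gamma_j$.

\emph{Step 1: two computations.} For $V\in\cV$ define the vector
\[
\mathbf n_V(\sigma):=\frac12\int_K|b_j\cdot y+\sigma|\,\nabla V(y)\,dy .
\]
For $\kappa>0$, Fourier inversion in $y'$ gives
\[
\int_\R\mathbf n_V''(\sigma)e^{i\kappa\sigma}d\sigma=\int_Ke^{-i\kappa b_j\cdot y}\nabla V\,dy
=\frac{(2\pi)^{d-1}i|b_j'|}{|b_j'|+i\,b_j\cdot\nu}\,\widehat V(\kappa b_j')\,(\tau+i\nu).
\]
Consequently
\begin{equation}\label{eq:n}
\mathbf n_V=\re\big[(\tau+i\nu)G\big],\qquad G(\sigma)=\int_0^\infty\chi(\kappa)e^{-i\kappa\sigma}d\kappa,
\end{equation}
and every complex $\chi\in C_c^\infty(0,\infty)$ occurs. In particular, $\mathbf n_V(0)$ takes all values in the span of $\tau$ and $\nu$.

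Next, for every $f\in D$,
\begin{equation}\label{eq:harm}
\lambda^d\int_\Omega\nabla u_f\cdot\nabla V_\lambda\,dx=O(\lambda^{-1}).
\end{equation}
Indeed, $V_\lambda$ is harmonic, so we may replace $u_f$ by an extension $h\in C_c^\infty(\R^d)$. The left-hand side becomes $\lambda\int_{\Omega_\lambda}\nabla h(p+y/\lambda)\cdot\nabla V\,dy$. The same integral over $K$ is $O(\lambda^{-2})$, by Taylor's formula and the vanishing moments. For $|y|\le c\lambda$, the set $K\setminus\Omega_\lambda$ is given by $0<y_d\le Q(y')/\lambda+O(|y'|^3/\lambda^2)$, with $Q$ a quadratic form. The integral over it is
\[
\lambda^{-1}\int Q(y')\,\nabla h(p)\cdot\nabla V(y')\,dy'+O(\lambda^{-2}),
\]
and the first term vanishes. This proves \eqref{eq:harm}.

\emph{Step 2: proof of \textup{(C3)}.} Let $f\in D$ be represented by $\mu$ with $\|\mu\|=[f]$. All hyperplanes other than $H_j$ are $\varpi_j$-null. So by Lemma \ref{lem:tan},
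\[
f_p(y)=L_p\cdot y+\tfrac12\mu(\{\theta_j\})|b_j\cdot y|\qquad\text{for $\varpi_j$-almost every }p .
\]
Write $f=f(p)+(f-f(p))$, and use \eqref{eq:harm}, dominated convergence and the vanishing moments. We obtain
\begin{equation}\label{eq:formula}
\lim_{\lambda\to\infty}\lambda^d\langle\Lambda_fh,V_\lambda\rangle=\mu(\{\theta_j\})\,\nabla u_f(p)\cdot\mathbf n_V(0).
\end{equation}
Suppose that $\Lambda_fh=\Lambda_{\fd}h$. Comparing \eqref{eq:formula} for $f$ and $\fd$ gives
\[
\mu(\{\theta_j\})\,\partial_\tau h=a_j\,\partial_\tau h,\qquad\mu(\{\theta_j\})\,\partial_\nu u_f=a_j\,\partial_\nu u
\]
almost everywhere on $\Gamma_j$, and by continuity everywhere on $\Gamma_j$. By (a), $\mu(\{\theta_j\})=a_j$. Hence $\partial_\nu u_f=\partial_\nu u$ on $\Gamma_j$. Since $f\partial_\nu u_f=\fd\partial_\nu u$, it follows that $f=\fd$ at all the points in (b). If $[f]\le S$, then $\mu=\sum a_j\delta_{\theta_j}$. So $f-\fd$ is affine, and it vanishes by (b).

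\emph{Step 3: proof of \textup{(C2)}.} Let $\psi=\ell+\int\phi_\theta\,d\mu$ be orthogonal to $\cW$. Let $\dot u\in H_0^1(\Omega)$ make $F:=\fd\nabla\dot u+\psi\nabla u$ divergence free. As $\psi\nabla u$ is H\"older continuous, $\dot u\in C^1(\overline\Omega)$ by \cite[Theorem 8.34]{GT}. For smooth $V$ and the corresponding solution $v$,
\[
\int_\Omega F\cdot\nabla V=\int_\Omega F\cdot\nabla v=\int_\Omega\psi\nabla u\cdot\nabla v=0 .
\]
In particular, $F\cdot\nu=0$ on $\partial\Omega$. Now test with $V_\lambda$ and note that $\int\nabla\dot u\cdot\nabla V_\lambda=0$. The argument for \eqref{eq:formula} gives
\[
\big(a_j\nabla\dot u(p)+\mu(\{\theta_j\})\nabla u(p)\big)\cdot\mathbf n_V(0)=0\qquad\text{for $\varpi_j$-almost every }p .
\]
Since $\partial_\tau\dot u=0$, condition (a) yields $\mu(\{\theta_j\})=0$. Then $\partial_\nu\dot u=0$ on $\Gamma_j$, and so $\psi\,\partial_\nu u=0$ there. If $\psi$ is affine, (b) gives $\psi=0$.

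\emph{Step 4: proof of \textup{(C1)}.} Consider the points $p\in\Gamma_j$ with $\partial_\tau h(p)\ne0$ that lie on no other crease. They form a set of positive $\varpi_j$-measure, so $d$ of them are affinely independent. We show that each such $p$ is visible, for any sequence $\lambda_k\to\infty$.

Take $f=\fd$ in Lemma \ref{lem:blow}, so that $\nabla U=\nabla u(p)$. We first claim that $W=1_K\nabla u(p)\cdot\nabla V$ is a probe whenever $\nu\cdot\mathbf n_V(0)=0$. Put $z_\lambda:=\lambda^d(v_\lambda-V_\lambda)\in H_0^1(\Omega)$. By Lemma \ref{lem:ell}(b),
\[
|z_\lambda|\le C|x-p|^{1-d},\qquad|\nabla z_\lambda|\le C|x-p|^{-d}.
\]
Given $\varphi\in C_c^\infty(\Omega)$, let $\zeta\in H_0^1(\Omega)\cap C^1(\overline\Omega)$ solve $-\nabla\cdot(\fd\nabla\zeta)=\varphi$. Then
\[
\int_\Omega\varphi z_\lambda=-\lambda^d\int_\Omega\big(\fd-\fd(p)\big)\nabla V_\lambda\cdot\nabla\zeta\ \longrightarrow\ -a_j\nabla\zeta(p)\cdot\mathbf n_V(0)=0,
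\]
because $\nabla\zeta(p)$ is parallel to $\nu$. Also, $\nabla\cdot(\fd\nabla z_\lambda)\to0$ locally uniformly in $\Omega$, so interior estimates make $(z_\lambda)$ precompact in $C^1_{\rm loc}(\Omega)$. Hence $\nabla z_\lambda\to0$ pointwise, and by dominated convergence
\[
\int|y||E_\lambda|\,dy\le C\int_\Omega|x-p|\,|\nabla z_\lambda|\,dx\to0 .
\]
Lemma \ref{lem:blow} gives $\tn{W_\lambda-W}_\lambda\to0$. Since $\int\fd\nabla u\cdot\nabla z_\lambda=0$, the same bound and \eqref{eq:harm} give
\[
\int_\Omega w_\lambda=\lambda^d\int_\Omega\nabla u\cdot\nabla V_\lambda+\int_\Omega\Big(1-\frac{\fd}{\fd(p)}\Big)\nabla u\cdot\nabla z_\lambda\to0 .
\]
This proves the claim.

By \eqref{eq:n}, the profile of $W$ is $P=\re(\beta G)$ with $\beta:=\partial_\tau h(p)+i\partial_\nu u(p)$, and the restriction on $V$ is $\im G(0)=0$. Without this restriction, $P$ runs through the space $\mathcal P$ of real functions with Fourier transform in $C_c^\infty(\R\setminus\{0\})$. This space is dense in $C_0^2(\R)$. An unbounded linear functional has dense kernel, so it suffices to show that $P\mapsto\im G(0)$ is unbounded on $\mathcal P$.

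Let $\chi_0\in C_c^\infty(\R)$ be real, even and equal to $1$ near $0$. Take $\chi(\kappa)=i\big(\chi_0(\kappa)-\chi_0(\kappa/\varepsilon)\big)/(\beta\kappa)$. Then $P(\sigma)=I(\sigma)-I(\varepsilon\sigma)$, where $I(\sigma)=\int_0^\infty\chi_0(\kappa)\kappa^{-1}\sin(\kappa\sigma)\,d\kappa$. Since $I'$ is a Schwartz function, these $P$ are bounded in $C^2_0(\R)$ as $\varepsilon\to0$. But
\[
\im G(0)=|\beta|^{-2}\,\partial_\tau h(p)\log(1/\varepsilon)
\]
is unbounded. Thus $p$ is visible, and Case 1 is proved.\qed

\subsection{Case 2: a lacunary voltage}
\emph{Step 1: the blow-up.} Let $p$ be regular, so that $e'\ne0$. For $\lambda=k!$ and bounded $y$, the terms of \eqref{eq:h} with index $i\ne k$ contribute to $\lambda^s(h(p+y/\lambda)-h(p))$ at most
\[
|y|\sum_{i<k}(i!/k!)^{1-s}+2\sum_{i>k}(k!/i!)^s=o(1).
\]
Pass to a subsequence along which $k!\,e\cdot p\to\vartheta$ modulo $2\pi$. One subsequence serves for any finite set of points.

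For $f\in D$, the functions $U_\lambda$ are uniformly $s$-H\"older and vanish at $0$. By interior estimates they are precompact in $C^1_{\rm loc}(K)$. Every limit is harmonic in $K$, is $s$-H\"older, and has boundary values $\cos(e'\cdot y'+\vartheta)-\cos\vartheta$. By odd reflection and Liouville's theorem, the only such function is
\[
U(y)=\exp(-|e'|y_d)\cos(e'\cdot y'+\vartheta)-\cos\vartheta .
\]
Since $s<1$, Lemma \ref{lem:blow} gives, for all $f\in D$ and $V\in\cV$,
\begin{equation}\label{eq:conv}
\tn{W_\lambda-W}_\lambda\to0,\qquad W=1_K\nabla U\cdot\nabla V .
\end{equation}

\emph{Step 2: the limiting kernels.} Put $\widetilde W(\zeta):=\int W(y)\exp(-i\zeta\cdot y)\,dy$. With $\xi_\pm:=\zeta'\mp e'$, Fourier inversion gives
\begin{equation}\label{eq:What}
\widetilde W(\zeta)=\frac{(2\pi)^{d-1}}2\sum_\pm\exp(\pm i\vartheta)\,\widehat V(\xi_\pm)\,\frac{|e'||\xi_\pm|\mp e'\cdot\xi_\pm}{|\xi_\pm|+|e'|+i\zeta_d}.
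\end{equation}
Taking $\zeta=0$ shows that there is $V^0\in\cV$ whose limit $W^0$ has $\int W^0\ne0$.

Now let $p\in\Gamma_j$, and choose $\tau=\pm b_j'/|b_j'|$ with $\tau\cdot e'\le0$. The ray $\mathcal R=\{\kappa\tau-e':\kappa>0\}$ lies in $\{\xi\cdot e'<0\}$ and avoids $\pm e'$. We take $\widehat V$ supported very near a compact part of $\mathcal R\cup(-\mathcal R)$. Then $\widetilde W$ vanishes near $\{\zeta'=0\}$, so all moments of $W$ in $y'$ vanish.

Let $\zeta'=\kappa\tau$ with $\kappa>0$. In the first term of \eqref{eq:What}, $\xi_+\in\mathcal R$ and the numerator is positive. The second term vanishes. Indeed, $\xi_-=\kappa\tau+e'$ never lies on $-\mathcal R$. It can meet the part of the support near $\mathcal R$ only if $\tau$ is parallel to $e'$. In that case $\xi_-$ is a negative multiple of $e'$ there, and the numerator is zero. Therefore
\begin{equation}\label{eq:F}
\widetilde W(\kappa\tau+\zeta_d\nu)=\frac{F(\kappa)}{t(\kappa)+i\zeta_d},\qquad t(\kappa):=|\kappa\tau-e'|+|e'|,\qquad\kappa>0,
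\end{equation}
and every complex $F\in C_c^\infty(0,\infty)$ occurs. For these $W$,
\begin{equation}\label{eq:N}
N_W(b,\sigma)=-\frac1{2\pi}\int_\R\widetilde W(\kappa b)\,\kappa^{-2}\exp(-i\kappa\sigma)\,d\kappa .
\end{equation}

\emph{Step 3: proof of \textup{(C1)}.} Take $f=\fd$ and $W$ as in \eqref{eq:F}. By \eqref{eq:conv}, $\int W_\lambda\to0$. Subtracting an $o(1)$ multiple of the kernel belonging to $V^0$ makes $\int w_\lambda=0$ exactly and preserves \eqref{eq:conv}. So $W$ is a probe. By \eqref{eq:F} and \eqref{eq:N}, the profiles fill the dense space $\mathcal P$. Thus every regular point of $\Gamma_j$ is visible along a suitable subsequence. A subset of $\Gamma_j$ of full $\varpi_j$-measure contains $d$ affinely independent points. Choosing these points first, and then a common subsequence, gives (C1).

\emph{Step 4: proof of \textup{(C2)} and \textup{(C3)}.} Let $\psi=\ell+\int\phi_\theta\,d\mu$. Suppose that for some $f\in D$,
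\begin{equation}\label{eq:orth}
\int_\Omega\psi\,\nabla u_f\cdot\nabla v=0
\end{equation}
for all solutions $v$ for $\fd$ with smooth boundary values. We claim that $\psi$ vanishes at all regular points and that $\mu(\{\theta_j\})=0$ for all $j$.

At a regular point $p$, \eqref{eq:orth} says that $\int\psi(p+y/\lambda)W_\lambda(y)\,dy=0$. With $V=V^0$, \eqref{eq:conv} gives $\psi(p)=0$. Multiplying by $\lambda$ and using \eqref{eq:conv} and Lemma \ref{lem:tan}, we then get
\begin{equation}\label{eq:cone}
\int\psi_p\,W\,dy=0\qquad\text{for all }V\in\cV .
\end{equation}
Choose a regular $p\in\Gamma_j$ at which the second part of Lemma \ref{lem:tan} applies with $\varpi=\varpi_j$. Let $H_\theta\ne H_j$ contain $p$, with $\varpi_j(H_\theta)>0$. The $(d-2)$-plane $H_\theta\cap H_j$ misses $\Omega$, since otherwise it would meet $\Gamma_j$ in a null set. So it lies in the supporting hyperplane at $p$, and $b$ is in the span of $\tau$ and $\nu$. Hence only such $b$ occur in $\psi_p$.

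Take $W$ as in \eqref{eq:F}. The linear part of $\psi_p$ and the term with $b$ parallel to $\nu$ contribute nothing to \eqref{eq:cone}. The other terms have $b=r(\tau+\beta\nu)$ with $r\ne0$, and the slope $\beta\in\R$ determines the hyperplane. Let $\mu'$ be the image of $|r|\,d\mu$, restricted to these hyperplanes, under $\theta\mapsto\beta$. By \eqref{eq:F} and \eqref{eq:N}, equation \eqref{eq:cone} becomes
\[
\re\int_0^\infty\frac{F(\kappa)}{\kappa^3}\int_\R\frac{d\mu'(\beta)}{t(\kappa)/\kappa+i\beta}\,d\kappa=0 .
\]
Here $F$ is arbitrary and $t(\kappa)/\kappa$ is not constant. So the holomorphic function $z\mapsto\int(z+i\beta)^{-1}d\mu'(\beta)$ vanishes on an interval, and hence on $\{\re z>0\}$. Its real part is a multiple of the Poisson integral of the real measure $\mu'$. Thus $\mu'=0$, and in particular $\mu(\{\theta_j\})=0$. The claim is proved.

The regular points do not lie in one hyperplane. To see this, fix a direction orthogonal to $e$. Convex functions are differentiable almost everywhere, so both endpoints of almost every chord of $\Omega$ in this direction are regular. The claim with $f=\fd$ therefore gives (C2).

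For (C3), let $\Lambda_fh=\Lambda_{\fd}h$, and represent $f$ by $\mu$ with $\|\mu\|\le S$. By \eqref{eq:ales}, $\psi=f-\fd$ satisfies \eqref{eq:orth}. So $\mu(\{\theta_j\})=a_j$, which forces $\mu=\sum a_j\delta_{\theta_j}$. Then $\psi$ is affine and vanishes at all regular points, so $\psi=0$. This completes the proof of Theorem \ref{thm:eit}.\qed

\section{Convergence rates for the Tikhonov-NN scheme}\label{sec:tik}
Consider the networks
\[
f=\ell+\frac1n\sum_{i=1}^n\hat a_i(\hat\theta_i\cdot\tx)_+\in D,\qquad\|\hat\theta_i\|_1=1,\qquad\mathcal R_n(f):=\frac1n\sum_{i=1}^n|\hat a_i|,
\]
with $\ell$ affine, and the functional
\begin{equation}\label{eq:tik}
\mathcal T_\alpha(f):=\|A(f)-g^\delta\|_\cY^2+\alpha\,\mathcal R_n(f)^r .
\end{equation}
Here $r\ge1$, and $r=1$ if $m=0$. With $\ell=0$, this is the scheme of \cite{WZZ} restricted to $D$.

\begin{theorem}\label{thm:rate}
Assume the hypotheses of Theorem \ref{thm:inj} or of Theorem \ref{thm:eit}, and let $\|g^\delta-A(\fd)\|_\cY\le\delta$. For every $n\ge\max\{m,1\}$ and $\alpha>0$, every minimizer $f^\delta_{n,\alpha}$ of \eqref{eq:tik} satisfies
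\[
\cE(f^\delta_{n,\alpha})\le C\Big(\frac{\delta^2}\alpha+\alpha\Big),
\]
with $C$ independent of $n$, $\alpha$ and $\delta$. In particular, for $\alpha\asymp\delta$,
\begin{equation}\label{eq:rate}
\|f^\delta_{n,\alpha}-\fd\|_{L^p(\Omega)}=\mathcal O\big(\delta^{\frac12+\frac1{2p}}\big),\qquad1\le p\le\infty .
\end{equation}
The same holds for the scheme with $\ell=0$, provided that $\fd=\sum_{j=1}^ma_j(\theta_j\cdot\tx)_+$ with distinct creases meeting $\Omega$.
\end{theorem}

\begin{proof}
Minimizers exist by compactness. In either scheme $\fd$ has an admissible parametrization with $\mathcal R_n=S$. Put $f=f^\delta_{n,\alpha}$, $\epsilon=\|A(f)-g^\delta\|_\cY$ and $\kappa=rS^{r-1}>0$. By $[f]\le\mathcal R_n(f)$, convexity and minimality,
\[
\kappa([f]-S)\le\mathcal R_n(f)^r-S^r\le\frac{\delta^2-\epsilon^2}\alpha .
\]
Then \eqref{eq:stab} gives $c\kappa\,\cE(f)\le(\delta^2-\epsilon^2)/\alpha+C(\epsilon+\delta)$. Young's inequality and \eqref{eq:interp} finish the proof.
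\end{proof}

The next two examples contain the first two test problems of \cite{WZZ}.

\begin{example}
Let $A$ be an integral operator into $L^2(\Omega')$, with $\Omega'$ bounded and open and kernel continuous on $\overline{\Omega'}\times\overline\Omega$. Suppose that every measure on $\overline\Omega$ annihilated by $A$ is supported on $\partial\Omega$. Then $A$ is injective on $D$. By the Hahn--Banach theorem, the uniform closure of $\cW=\operatorname{ran}A^*$ contains $C_c(\Omega)$. So \eqref{eq:rate} holds for every finite network in $D$. This covers the Green operator of $-d^2/dx^2$ on $(0,1)$, and equally Gaussian blurring observed on an arbitrarily small window.
\end{example}

\begin{example}
Let $A(f)=f*f$ in $L^2(0,1)$, with $D=\{f\in\cB:M^{-1}\le f\le M\}$. The Taylor remainder is $(f-\fd)*(f-\fd)$, and the kernels are $w(x)=2\int_x^1\fd(t-x)\omega(t)\,dt$. By Titchmarsh's convolution theorem, $A$ is injective on $D$, and a measure annihilating all kernels is supported at $1$. So \eqref{eq:rate} again holds for every finite network in $D$.
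\end{example}

\begin{remark}
The exponents in Theorem \ref{thm:inj} cannot be improved. Let $A:L^1(\Omega)\to\cY$ be bounded and linear, and let $D$ contain all Barron functions uniformly close to $\fd$. Suppose that $\theta_1$ has at least two nonzero entries. Choose $\vartheta\ne0$ with $\|\theta_1\pm t\vartheta\|_1=1$ for small $t>0$. Replacing $\phi_{\theta_1}$ in \eqref{eq:net} by the mean of $\phi_{\theta_1\pm t\vartheta}$ gives a network $f_t$ with $[f_t]\le S$ and
\[
f_t-\fd=\tfrac12a_1\big(t|\vartheta\cdot\tx|-|\theta_1\cdot\tx|\big)_+ .
\]
Hence $\|f_t-\fd\|_{L^p}\asymp t^{1+1/p}$, whereas $\|A(f_t)-A(\fd)\|_\cY\le Ct^2$.
\end{remark}

For exact solutions that are finite two-layer networks, we obtain the following answers.
\begin{itemize}
\item \textbf{Answer to Q1:} In both cases of Theorem \ref{thm:eit}, the true conductivity is the only solution of least Barron seminorm in $D$. By \eqref{eq:stab}, finitely many linear functionals of the one current, chosen in dependence on $\fd$, already determine it in this sense.
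\item \textbf{Answer to Q2:} Under the hypotheses of Theorem \ref{thm:inj} or \ref{thm:eit}, the source condition \cite[Assumption 4.2]{WZZ} holds on $D$ for the penalty $[\,\cdot\,]$, with error functional $c\,\cE$ and $\Phi(t)=C\sqrt t$. The rates are $\delta$ in $L^1$, $\delta^{3/4}$ in $L^2$ and $\delta^{1/2}$ in $L^\infty$. The degree of ill-posedness affects only the constant.
\item \textbf{Answer to Q3:} Under the same hypotheses no coupling is needed. All widths $n\ge m$ obey the same error bound.
\end{itemize}

\section{Conclusion and outlook}\label{sec:con}
We have shown that, in the two cases of Theorem \ref{thm:eit}, shallow network regularization recovers a finite shallow ReLU conductivity from one boundary measurement, at the same rates as for the injective problems of Theorem \ref{thm:inj}. The data determine the weight of each crease at the boundary, and these weights use up the whole Barron seminorm of the solution. Any further perturbation is therefore either seen in the data or charged by the penalty.

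The argument does not extend to deep networks, whose creases need not reach the boundary. It also gives no bound on the constants in terms of the width and the separation of the creases. We leave open whether a smooth or piecewise smooth voltage, such as the one in \cite{WZZ}, suffices in two dimensions.

\appendix
\section{Proof of Lemma \ref{lem:ell}}\label{app}
Conductivities in $D$ are Lipschitz. So the equation reads $Lz:=\Delta z+B\cdot\nabla z=0$, with $B=\nabla\log f$ bounded. We use the following facts from \cite[Chapters 8 and 9]{GT}. If $z\in H^1(\Omega)$ has continuous boundary values and $Lz$ is bounded, then $z\in C(\overline\Omega)\cap W^{2,r}_{\rm loc}(\Omega)$ for all finite $r$, and the comparison principle applies. Moreover,
\begin{equation}\label{eq:grad}
|\nabla z(x)|\le C\sup_{\Omega\cap B_\rho(x)}\big(\rho^{-1}|z|+\rho|Lz|\big)
\end{equation}
whenever $B_\rho(x)\subset\Omega$.

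If $z=0$ on $\partial\Omega$, then \eqref{eq:grad} holds for all $x\in\Omega$ and all $\rho$ in a bounded range. It suffices to consider $\rho':=\dist(x,\partial\Omega)<\rho/4$. Let $x_0$ be a nearest boundary point, and let $t$ be the distance to a supporting hyperplane at $x_0$. For large $K_1$, and then large $K_2$, the function
\[
\Psi=\rho^{-2}|\cdot-x_0|^2+K_2\big(1-\exp(-K_1t/\rho)\big)
\]
satisfies $L\Psi\le-\rho^{-2}$ in $\Omega\cap B_{\rho/2}(x_0)$. It is at least $\frac14$ on the spherical part of the boundary. So $|z|\le4\rho M_0\Psi$ in this set, where $M_0$ is the supremum in \eqref{eq:grad}. Thus $|z|\le CM_0\rho'$ on $B_{\rho'}(x)$, and the interior estimate gives the claim.

\emph{Proof of \textup{(a)}.} If a solution $v$ has the boundary values of $V\in C^\infty(\R^d)$, apply the last estimate to $v-V$. In Case 1, $\nabla u_f$ is H\"older continuous by \cite[Theorem 8.34]{GT}.

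In Case 2, splitting \eqref{eq:h} according to whether $k!\,|x-x'|\le1$ shows that $h\in C^{0,s}(\R^d)$. In particular $h\in H^{1/2}(\partial\Omega)$. For $x_0\in\partial\Omega$ and $t$ as above, put $\Psi=|x-x_0|^s+K_1t^s$. Since $t\le|x-x_0|$,
\[
L\Psi\le t^{s-2}\big(C-K_1s(1-s)+CK_1t\big)\le0
\]
for large $K_1$, in a neighborhood of $x_0$ of fixed size. Comparison gives $|u_f(x)-h(x_0)|\le C|x-x_0|^s$. The interior estimate then yields the gradient bound, and the two bounds together give H\"older continuity.

\emph{Proof of \textup{(b)}.} Let $L_\lambda=\Delta+\lambda^{-1}B(p+y/\lambda)\cdot\nabla$ with $B=\nabla\log\fd$. Put $t=y_d+1$ and $r=|y+\nu|$. On $\Omega_\lambda$ we have $1\le t\le r\le C\lambda$ and $r\asymp1+|y|$. Also, $Z_\lambda=0$ on $\partial\Omega_\lambda$, and $|L_\lambda Z_\lambda|\le C\lambda^{-1}r^{-d-2}$ because $V$ is harmonic and decays rapidly.

The functions $\Psi_a:=t^ar^{2-d-2a}$ satisfy $\Delta\Psi_a=a(a-1)t^{a-2}r^{2-d-2a}$. With $K_0=\|B\|_\infty+1$, it follows that
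\begin{align*}
L_\lambda\big(\Psi_1-\tfrac12\Psi_2\big)&\le-r^{-d-2}+C\lambda^{-1}r^{-d},\\
L_\lambda\big(\lambda^{-1/2}\Psi_{1/2}\big)&\le-\lambda^{-1/2}t^{-3/2}r^{1-d}\big(\tfrac14-Ct/\lambda\big)\le-c\lambda^{-1}r^{-d}+C\lambda^{-d-1},\\
L_\lambda\big(\lambda^{1-d}(1-\exp(-K_0y_d/\lambda))\big)&\le-c\lambda^{-d-1}.
\end{align*}
In the second line one distinguishes $Ct/\lambda\le\frac18$ from $t\asymp r\asymp\lambda$. Each of the three functions lies between $0$ and $Cr^{1-d}$. So a positive combination $\Psi$ of them satisfies $L_\lambda\Psi\le-r^{-d-2}$ and $0\le\Psi\le Cr^{1-d}$. Comparison gives the bound on $Z_\lambda$. The rescaled form of \eqref{eq:grad}, with radius $r/2$, gives the bound on $\nabla Z_\lambda$.

\emph{Proof of \textup{(c)}.} If $G\subset\R^n$ is convex, the points of $G\cap B_R$ within distance $\varepsilon$ of $\partial G$ have measure at most $C\varepsilon R^{n-1}$. Integrating over $\varepsilon$ gives the first bound.

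For $\theta\in\cN$ there is $x_*\in H_\theta$ with $B_{r_*}(x_*)\subset\Omega$, where $r_*$ does not depend on $\theta$. Let $x\in H_\theta\cap\Omega$, and let the ray from $x_*$ through $x$ leave $\Omega$ at $x_1$. By convexity,
\[
\dist(x,\partial\Omega)\ge\frac{r_*|x-x_1|}{|x_*-x_1|}\ge c\dist(x,H_\theta\cap\partial\Omega).
\]
This inequality is invariant under scaling. The second bound therefore follows from the first argument with $n=d-1$.\qed

\end{document}
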